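\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\tx}{\tilde x}
\newcommand{\tX}{\tilde X}
\title{Conditional Likelihood for Two-Phase Studies\\ Under Arbitrary Selection Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two-phase studies often choose the Phase 2 sample using ranks, residuals or other features of the whole Phase 1 sample. The selection indicators are then dependent and may be deterministic. Existing theory relies on restrictions on the selection rule, or on a model or smoothness condition for the covariate distribution. We show that neither is needed for the parameters of the odds ratio between the outcome and the expensive covariate. For a continuous outcome, the exact conditional likelihood gives a root-$n$ consistent estimator and a finite-sample confidence region of diameter $O_p(n^{-1/2})$, uniformly over \emph{all} known rules that select at least a fixed fraction of the cohort. The expensive covariate must vary given the inexpensive ones, but may depend on them in an arbitrarily irregular way. The restriction to odds ratio parameters is sharp. In normal linear regression, a smooth function of the parameters is uniformly root-$n$ estimable under every rule if and only if it depends only on the slope of the expensive covariate divided by the error variance. For any other function there is a rule under which no estimator improves on the rate $n^{-3/8}$, even if $99\%$ of the cohort is measured. Student errors and binary outcomes are also treated.
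\end{abstract}

\section{Introduction}

When a covariate is too costly to measure on a whole cohort, a two-phase design records the outcome and the inexpensive covariates on everyone and uses them to decide whom to measure further. The decision often compares individuals with one another. Sequencing studies take the people with the most extreme trait values, or the largest residuals from a regression fitted to the cohort \cite{lin,derkach}. More generally, an investigator may run any algorithm on the Phase 1 data and measure the subset that it returns. We ask what can be estimated after such a choice without modeling the covariates.

We write $Y$ for the outcome, $X$ for the inexpensive covariates and $Z$ for the expensive ones, and assume a model $f(Y|X,Z;\theta)$. The triples $(Y_i,X_i,Z_i)$, $i=1,\ldots,n$, are independent and identically distributed. Bold letters denote the corresponding $n$-tuples. The Phase 2 sample $S\subset\{1,\ldots,n\}$ is drawn from a known \emph{design}
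\[
P(S=s\,|\,\mathbf Y,\mathbf X,\mathbf Z)=p(s\,|\,\mathbf Y,\mathbf X),
\]
and we observe $(\mathbf Y,\mathbf X,S,Z_S)$. The function $p$ is only assumed to be measurable.

There are three main approaches to such data. Weighting methods \cite{rrz} need positive selection probabilities. Their theory covers many dependent designs \cite{sw,hw}, including recent work on adaptive waves \cite{kb} and on efficiency under noninformative survey designs \cite{cm}, but it retains positivity and limits the dependence. Full likelihood methods \cite{lkw,bmw} involve the distribution of $Z$ given $X$. The sieve estimator of Tao, Zeng and Lin \cite{tzl} is efficient and accommodates general designs, provided that this distribution varies smoothly with $X$. That assumption becomes demanding when $X$ is rich; see \cite{rr}. The third approach is conditional maximum likelihood (CML) \cite{bc,scott}. If individuals are selected independently with probabilities $\pi(Y_i,X_i)$, it maximizes
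\begin{equation}\label{cml}
\prod_{i\in S}\frac{f(Y_i|X_i,Z_i;\theta)\pi(Y_i,X_i)}{\int f(y|X_i,Z_i;\theta)\pi(y,X_i)\,dy}.
\end{equation}
This needs neither positivity nor a covariate model. Che, Han and Lawless \cite{chl} stress these two advantages and improve the efficiency of CML with Phase 1 information. They also point out its main limitation: \eqref{cml} does not apply when the selection indicators are dependent, as they are in rank- and residual-based sampling.

It is easy to write down an exact conditional likelihood for a dependent design, by conditioning on the selection event as in selective inference \cite{fst}. The difficulty is that it may have no information left. For example, the identities of $O(\log n)$ extra subjects can record the sum of the other selected outcomes to several decimal places. Conditioning on $S$ then fixes the statistic that carries their information about a normal intercept. A general design can record a number of bits proportional to $n$. Even simple selection events can give conditional intervals of infinite expected length \cite{kl}.

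We prove that, for a continuous outcome, no design can destroy the information about the $Y$--$Z$ odds ratio. The exact CML estimator of the odds ratio parameters is root-$n$ consistent uniformly over all designs with $|S|\ge\rho n$, for any fixed $\rho>0$, and over covariate distributions with no smoothness. We then prove a converse for normal linear regression: for every other parameter, some design defeats \emph{every} estimator. Together the two results determine which parameters of that model can be estimated at the usual rate whatever the design.

The positive result rests on an inequality for the Hellinger affinity of conditional likelihoods. Its closest mathematical relatives are the anti-concentration bounds for inner products in communication complexity \cite{cr,ry}. In particular, Rao and Yehudayoff \cite{ry} reveal one vector coordinate by coordinate and decode the other in reverse order, and our proof has the same two steps. They treat the inner product of two independent discrete vectors. Here the vectors are dependent, the model is general, and the likelihood ratio contains a normalizing factor that is an essentially arbitrary function of $Z_S$.

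Section 2 defines the method and gives its properties under arbitrary designs. Section 3 applies it to linear regression, and Section 4 gives the converse. Section 5 discusses what remains open. All proofs are in the Appendix.

\section{The Method Under Arbitrary Selection Rules}

\subsection{The conditional likelihood}

Let $\theta=(\beta,\gamma)\in\Theta=\cB\times\Gamma$, where $\cB\subset\mathbb R^d$ and $\Gamma\subset\mathbb R^{d_\gamma}$ are compact rectangles with nonempty interiors. The component $\gamma$, which may be absent, collects natural parameters that do not affect the $Y$--$Z$ odds ratio. That is, for a fixed $\gamma^\circ\in\Gamma$ and a known function $t$,
\begin{equation}\label{model}
f(y|x,z;\beta,\gamma)\propto f(y|x,z;\beta,\gamma^\circ)\exp\{(\gamma-\gamma^\circ)^Tt(y,x)\}
\end{equation}
as a function of $y$. We assume $f>0$. The outcome is either real with a Lebesgue density, or binary, in which case integrals over $y$ are sums. The covariate $Z$ is Euclidean and $X$ lies in any standard Borel space. We write $G$ for the law of $(X,Z)$, $G_x$ for that of $Z$ given $X=x$, and $\theta_0=(\beta_0,\gamma_0)$ for the true parameter.

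To remove $\gamma$ we condition on a rounded version of $U=\sum_{i=1}^nt(Y_i,X_i)$. Rounding avoids the degeneracy of exact conditioning for discrete outcomes. Partition $\mathbb R^{d_\gamma}$ into cubes of diameter $1/(n\operatorname{diam}\Gamma)$, and let $M=M(\mathbf Y,\mathbf X)$ be the cube containing $U$. If $\gamma$ is absent, so is $M$. Given $\cC=\sigma(\mathbf X,\mathbf Z,S,M,Y_{S^c})$, the density of $Y_S$ at its observed value is
\begin{equation}\label{L}
L(\beta,\gamma)=\frac{p(S|\mathbf Y,\mathbf X)\prod_{i\in S}f(Y_i|X_i,Z_i;\beta,\gamma)}
{\int p(S|\mathbf y,\mathbf X)\,I\{M(\mathbf y,\mathbf X)=M\}\prod_{i\in S}f(y_i|X_i,Z_i;\beta,\gamma)\,dy_S},
\end{equation}
where $\mathbf y=(y_S,Y_{S^c})$. This depends only on observed data and is free of $G$. Put $L(\beta)=L(\beta,\gamma^\circ)$. By \eqref{model} and the size of the cubes,
\begin{equation}\label{round}
|\log L(\beta,\gamma)-\log L(\beta)|\le 1/n .
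\end{equation}

Without $\gamma$, \eqref{L} reduces to \eqref{cml} under independent selection. If instead the design takes the $k$ smallest and $k$ largest values of a continuous outcome, the denominator is the coefficient of $w^k$ in $\prod_{i\in S}\{F_i(l)w+1-F_i(u)\}$. Here $F_i$ is the model distribution function of $Y_i$, and $l$ and $u$ are the smallest and largest unselected outcomes.

Let $\widehat\beta$ maximize $L$ over $\cB$. For interval estimation we use a mixture likelihood ratio, in the manner of \cite{robbins}. Let $w$ be the probability density on $\mathbb R^d$ proportional to $(1+|u|)^{-d-1}$, put $w_n(u)=n^{d/2}w(\sqrt n\,u)$, and define
\begin{equation}\label{CR}
C_\alpha=\Big\{\beta\in\cB:\ \int_\cB L(b)\,w_n(b-\beta)\,db<\alpha^{-1}e^{2/n}L(\beta)\Big\}.
\end{equation}

\begin{proposition}\label{cover}
For every $n$, every design, every $G$ and every $\theta_0\in\Theta$, we have $P(\beta_0\in C_\alpha\,|\,\cC)\ge1-\alpha$.
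\end{proposition}

This is elementary. The substance of the paper is that $C_\alpha$ is small.

\subsection{Conditions on the outcome model}

Let $\cG$ be a class of covariate distributions. The first condition is routine.

\medskip\noindent\textbf{(C1)} For some constant $K$ and all $\theta\in\Theta$ and $G\in\cG$, the following hold. We have $f\le K$, and $f$ is bounded away from zero on bounded sets of $(y,z)$, uniformly in $x$ and $\theta$. The function $\log f$ is twice continuously differentiable in $\beta$, with Hessian of norm at most $K(1+|z|^2)$. The score $s_\beta=\partial\log f/\partial\beta$ has mean zero, and $E\{|s_\beta|^2+|Z|^2+Y^2+|t(Y,X)|\}\le K$.

\medskip
The second condition, for continuous outcomes, says that $\beta$ is determined by the odds ratio. For $\beta\ne\beta_0$ and given $x,z,z'$, put
\[
o(y)=\log\frac{f(y|x,z;\beta,\gamma^\circ)}{f(y|x,z';\beta,\gamma^\circ)}-\log\frac{f(y|x,z;\beta_0,\gamma^\circ)}{f(y|x,z';\beta_0,\gamma^\circ)}.
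\]
Thus $o(y)-o(y')$ is the difference between the log odds ratios under $\beta$ and $\beta_0$. Call $(z,z')$ \emph{$(\epsilon,\eta)$-separating at $x$} if $|z|,|z'|\le1/\eta$ and, for every real $v$, the set
\[
\{y:\ |y|\le1/\epsilon,\ |o(y)-v|\le\eta|\beta-\beta_0|\}
\]
has Lebesgue measure at most $\epsilon$.

\medskip\noindent\textbf{(C2)} For every $\epsilon>0$ there is $\eta>0$ with the following property. For all $G\in\cG$ and all $\beta\ne\beta_0$ in $\cB$, with probability at least $1-\epsilon$ the pairs that are $(\epsilon,\eta)$-separating at $X$ have $G_X\otimes G_X$-probability at least $\eta$.

\medskip
Neither condition mentions the design, or compares $G_x$ at different values of $x$. In our examples $\cG$ is restricted by
\begin{equation}\label{mom}
E(|Z|^4|X)\le K_0,\qquad \operatorname{Cov}(Z|X)\succeq K_0^{-1}I .
\end{equation}
By the Paley--Zygmund and Markov inequalities, \eqref{mom} gives a constant $a_0>0$ such that, for every unit vector $u$ and almost every $x$,
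\begin{equation}\label{pairs}
G_x\otimes G_x\{|u^T(z-z')|\ge a_0,\ |z|\le1/a_0,\ |z'|\le1/a_0\}\ge a_0 .
\end{equation}
Consider a generalized linear model with canonical link, $f\propto\exp(y\beta^Tz)$ times a function of $(y,x,\gamma)$. Then $o(y)$ is linear in $y$ with slope $(\beta-\beta_0)^T(z-z')$, so \eqref{pairs} gives (C2) with $\eta=a_0\min(\epsilon/2,1)$.

\subsection{The rate of convergence}

Fix $\rho\in(0,1]$. We consider two settings, each with an event $\Omega_n$.

\medskip\noindent\emph{Continuous outcome.} Conditions (C1) and (C2) hold, and $\Omega_n=\{|S|\ge\rho n\}$.

\medskip\noindent\emph{Binary outcome.} We have $P(Y=1|X,Z)=\operatorname{expit}(\gamma^T\tX+\beta^TZ)$, where $\tX$ is a fixed bounded function of $X$, and $\cG$ satisfies \eqref{mom}. Then (C1) holds with $t=\tx y$. Let $q_n$ be the true conditional probability of the observed $Y_S$ given $(\mathbf X,\mathbf Z,S,Y_{S^c})$, and let $\Omega_n=\{q_n\le e^{-\rho n}\}$.

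\medskip
Some condition on the design is unavoidable for a binary outcome, since a case-only design has a constant conditional likelihood. The event $\Omega_n$ says that the selected outcomes cannot be guessed. Suppose, for instance, that $Z$ is bounded and that $S$ contains $\rho'n$ disjoint case--control pairs whose outcomes can be exchanged, in any combination, without changing $p(S|\mathbf Y,\mathbf X)$. Then $q_n\le(1+c)^{-\rho'n}$ for a constant $c>0$. This covers frequency-matched sampling with any number of strata.

\begin{theorem}\label{hell}
In either setting there are constants $c,C>0$, depending only on the outcome model, $\cG$ and $\rho$, such that for every $n$, every design, every $(\theta_0,G)\in\Theta\times\cG$ and every $\beta\in\cB$,
\[
E\Big[\{L(\beta)/L(\beta_0)\}^{1/2}\,I(\Omega_n)\Big]\le C\exp(-cn|\beta-\beta_0|^2).
\]
\end{theorem}

This is the form of bound that holds for a regular parametric model with complete data \cite{ih}. To see why it survives, reveal the selected $Z_i$ one at a time. A step contributes to the exponent unless $Y_i$ lies in a small set, and this set depends on the selected outcomes only through $S$, $M$ and the \emph{later} outcomes. If most steps failed, one could reconstruct most of $Y_S$ accurately by working backwards from $(S,M)$. But $(S,M)$ has only $e^{O(n)}$ likely values, which is too few. The design may record any fixed number of digits of each outcome, and the remaining digits still carry information.

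\begin{theorem}\label{rate}
In either setting, let $\epsilon,\alpha\in(0,1)$. There is a constant $A$, depending only on the outcome model, $\cG$, $\rho$, $\epsilon$ and $\alpha$, with the following property. For every $n\ge A$, every design and every $(\theta_0,G)\in\Theta\times\cG$, with probability at least $1-\epsilon-P(\Omega_n^c)$,
\[
\log L(\beta)-\log L(\beta_0)\le A-n|\beta-\beta_0|^2/A\quad\text{for all }\beta\in\cB,
\]
and both $\widehat\beta$ and every point of $C_\alpha$ lie within $A/\sqrt n$ of $\beta_0$.
\end{theorem}

\section{Illustrations with Linear Regression}

In this section $\tX$ is a fixed bounded vector function of $X$, which may include an intercept, and $\cG$ satisfies \eqref{mom}. The model is
\begin{equation}\label{lin}
Y=b_X^T\tX+b_Z^TZ+\sigma e,\qquad e\text{ independent of }(X,Z).
\end{equation}

\subsection{Normal errors}\label{normal}

For standard normal $e$, take
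\[
\beta=b_Z/\sigma^2,\qquad \gamma=\big(b_X/\sigma^2,\,-1/(2\sigma^2)\big),\qquad t(y,x)=(\tx y,\,y^2),
\]
with the last coordinate of $\gamma$ negative throughout $\Gamma$. The Hessian in (C1) is $-\sigma^2zz^T$, and the rest of (C1) is immediate. Condition (C2) was checked after \eqref{pairs}. Hence $b_Z/\sigma^2$ is estimated at the rate $n^{-1/2}$ under every design with $|S|\ge\rho n$. When $0\in\cB$, the test that rejects $b_Z=0$ if $0\notin C_\alpha$ has level $\alpha$ in finite samples. Its power tends to one uniformly over these designs as $\sqrt n\,|b_Z|\to\infty$.

\subsection{Student errors}\label{student}

Let $Z$ be scalar and let $e$ have a Student distribution with known degrees of freedom $\nu>2$. Take $\beta=(b_X,b_Z,\sigma)$, with no $\gamma$, and suppose that $\sigma>0$ and $b_Z\ne0$ throughout $\cB$. Suppose also that the law of $\tX$ is fixed, with $P(u^T\tX=0)=0$ for all $u\ne0$. In the Appendix we verify (C1) and (C2). So in this model \emph{all} parameters, including the intercept and the scale, are estimated at the rate $n^{-1/2}$ under every design with $|S|\ge\rho n$. The reason is that they all affect the odds ratio.

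\section{Parameters That Do Not Enter the Odds Ratio}

The likelihood $L$ ignores $\gamma$. Under independent selection, the coefficients of the inexpensive covariates are the ones that gain most from Phase 1 information \cite{chl}. One might therefore hope to recover $\gamma$ under any design by augmenting $L$. This cannot be done at the usual rate, by any method.

Consider the normal model of Section \ref{normal}. Let $X=(\tX,V)$ have a fixed law, where $E(\tX\tX^T)$ is nonsingular and $V$ is uniform on $(0,1)$ and independent of $\tX$. Thus $V$ is an inexpensive covariate that is not in the outcome model. Let $\cG$ consist of all laws with this $X$-marginal that satisfy \eqref{mom}, where $K_0>d(d+2)$.

\begin{theorem}\label{lower}
Let $0<\rho<1$, and let $\varphi:\Theta\to\mathbb R$ be continuously differentiable.
\begin{enumerate}
\item[(a)] If $\varphi$ depends only on $\beta=b_Z/\sigma^2$, then $\sqrt n\{\varphi(\widehat\beta,\gamma^\circ)-\varphi(\theta_0)\}$ is bounded in probability, uniformly over $\Theta\times\cG$ and all designs with $|S|\ge\rho n$.
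\item[(b)] Otherwise there are $c>0$ and a sequence of nonrandomized designs with $|S|=\lceil\rho n\rceil$ such that
\[
\liminf_{n\to\infty}\ \inf_{\widehat\varphi}\ \sup_{(\theta,G)\in\Theta\times\cG}P_{\theta,G}\big\{|\widehat\varphi-\varphi(\theta)|\ge cn^{-3/8}\big\}\ge\frac1{17}.
\]
The infimum is over all estimators, which may use the design and all observed data.
\end{enumerate}
\end{theorem}

Part (b) applies to $\sigma$, to each component of $b_X$, and to each component of $b_Z$ itself. The distributions used in its proof are mild: $Z$ given $X=x$ is normal, with mean and covariance converging to $0$ and $I$ uniformly in $x$.

The design in (b) exploits a form of the winner's curse. It scans many binary markers derived from $V$ and recalls the carriers of the marker whose association with $Y$ is most ambiguous. That association is about equally likely to be chance or to reflect a real difference in the distribution of $Z$. Phase 2 cannot settle the matter, because among carriers a real difference is exactly mimicked by a change in $\gamma$.

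\section{Discussion}

For odds ratio parameters of a continuous outcome, independence of the selection indicators is needed for the product form \eqref{cml}, but not for the validity or the rate of conditional likelihood inference. It is enough that the rule be known and use only Phase 1 data. In the normal model this protection extends to no other parameter. Root-$n$ inference on the remaining parameters must restrict either the design or the covariate distribution, as the existing methods do.

We claim neither asymptotic normality nor efficiency of $\widehat\beta$. The constants depend on $\rho$ and have not been optimized, and $C_\alpha$ is conservative. The theorems concern statistical information. For a complicated rule the integral in \eqref{L} may be expensive to evaluate, and we have not studied numerical performance. Designs whose later choices depend on previously measured values of $Z$ are not covered. Finally, we do not claim that the exponent $3/8$ is the best possible; the worst-case minimax rate for $\gamma$ remains open.

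\section{Appendix}

Throughout, $c$ and $C$ are positive constants that may change from line to line. In Sections \ref{A1}--\ref{A3} they do not depend on $n$, the design, $\theta_0$, $G$ or $\beta$.

\subsection{A martingale inequality}\label{A1}

Fix $\beta\neq\beta_0$, and put $\delta=|\beta-\beta_0|$ and
\[
\Delta(y,x,z)=\log f(y|x,z;\beta,\gamma_0)-\log f(y|x,z;\beta_0,\gamma_0).
\]
By \eqref{L},
\begin{equation}\label{Lam}
\Lambda(\beta):=\frac{L(\beta,\gamma_0)}{L(\beta_0,\gamma_0)}=r(S,M,Y_{S^c},\mathbf X,Z_S)\prod_{i\in S}e^{\Delta(Y_i,X_i,Z_i)} .
\end{equation}
Here $r$ is the ratio of the two denominators. They vanish together, and we then set $r=1$, so $0<r<\infty$ everywhere. We have $E\{\Lambda(\beta)|\cC\}=1$. By \eqref{round}, $\Lambda(\beta)$ and $L(\beta)/L(\beta_0)$ agree within a factor $e^{2/n}$.

Let $G(dz|y,x)\propto f(y|x,z;\theta_0)G_x(dz)$ be the law of $Z$ given $(Y,X)$. For a measurable real function $g(z,z')$ define
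\[
D_g(y,x)=\iint\min\big[1,\{\Delta(y,x,z)-\Delta(y,x,z')-g(z,z')\}^2\big]\,G(dz|y,x)\,G(dz'|y,x).
\]
For a \emph{fixed} set $s$, a fixed cube $\mu$ and $i\in s$, define
\[
N_i^{s,\mu}(z)=\int r\big(s,\mu,Y_{s^c},\mathbf X,((Z_l)_{l\in s,\,l<i},z,(z_l)_{l\in s,\,l>i})\big)\prod_{l\in s,\,l>i}e^{\Delta(Y_l,X_l,z_l)}G(dz_l|Y_l,X_l).
\]
Put $g_i^{s,\mu}(z,z')=\log N_i^{s,\mu}(z')-\log N_i^{s,\mu}(z)$ when both terms are finite, and $0$ otherwise. Put $D_i^{s,\mu}=D_{g}(Y_i,X_i)$ with $g=g_i^{s,\mu}$. The essential property of this construction is that
\begin{equation}\label{back}
g_i^{s,\mu}\ \text{ is determined by }\ \mathbf X,\ \mathbf Z,\ Y_{s^c}\ \text{ and }\ (Y_l)_{l\in s,\,l>i}.
\end{equation}

\begin{lemma}\label{mart}
For every design, $E\big[\Lambda(\beta)^{1/2}\exp\{\tfrac1{128}\sum_{i\in S}D_i^{S,M}\}\big]\le1$.
\end{lemma}

\begin{proof}
Let $\cF_0=\sigma(\mathbf Y,\mathbf X,S)$. Since selection does not use $\mathbf Z$, the $Z_i$ are independent given $\cF_0$, with laws $G(\cdot|Y_i,X_i)$. List $S$ as $i_1<i_2<\cdots$. Let $\cF_j$ be generated by $\cF_0$ and $Z_{i_1},\ldots,Z_{i_j}$, and let $\Lambda_j=E\{\Lambda(\beta)|\cF_j\}$. These variables are almost surely positive and finite, and $\Lambda_{|S|}=\Lambda(\beta)$. With $i=i_j$, \eqref{Lam} gives $\Lambda_j/\Lambda_{j-1}=\psi_j(Z_i)$, where
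\[
\psi_j(z)=\frac{e^{\Delta(Y_i,X_i,z)}N_i^{S,M}(z)}{\int e^{\Delta(Y_i,X_i,z')}N_i^{S,M}(z')\,G(dz'|Y_i,X_i)}.
\]
Put $\omega_j=E\{\psi_j(Z_i)^{1/2}|\cF_{j-1}\}\in(0,1]$. Then $\Lambda_j^{1/2}/\prod_{l\le j}\omega_l$ is a martingale given $\cF_0$. Since $1/\omega\ge e^{1-\omega}$,
\[
E\Big[\Lambda(\beta)^{1/2}\exp\Big\{\sum_j(1-\omega_j)\Big\}\Big]\le E\Lambda_0^{1/2}\le1 .
\]
For $u,v>0$ we have $\min(1,|\log u-\log v|)\le4(|\sqrt u-1|+|\sqrt v-1|)$. This follows from the mean value theorem if both terms on the right are at most $1/2$, and is trivial otherwise. Take $u=\psi_j(z)$ and $v=\psi_j(z')$, square, and integrate. The result is
\[
D_i^{S,M}\le64\int(\psi_j^{1/2}-1)^2\,G(dz|Y_i,X_i)=128(1-\omega_j).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{hell}}\label{A2}

For a constant $c_1>0$ to be chosen, call $i\in s$ \emph{weak} for $(s,\mu)$ if $D_i^{s,\mu}<c_1\delta^2$, and \emph{strong} otherwise. Let $\cE$ be the event that fewer than $c_2n$ indices are strong for $(S,M)$. We shall choose $c_1$ and $c_2$ so that
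\begin{equation}\label{bad}
P(\cE\cap\Omega_n)\le Ce^{-cn}.
\end{equation}
Lemma \ref{mart}, the Cauchy--Schwarz inequality and $E\Lambda(\beta)=1$ then give
\[
E\{\Lambda(\beta)^{1/2}I(\Omega_n)\}\le\exp(-c_1c_2n\delta^2/128)+P(\cE\cap\Omega_n)^{1/2}.
\]
Since $\delta\le\operatorname{diam}\cB$, this proves the theorem. We shall use the following consequence of (C1): for each $B$ there is $c_B>0$ such that
\begin{equation}\label{minor}
G(dz|y,x)\ge c_B\,G_x(dz)\quad\text{on }\{|z|\le B\},\text{ whenever }|y|\le B.
\end{equation}

\medskip\noindent\emph{Continuous outcome: one index.}
We claim that for each $\epsilon>0$ there are $c_1>0$ and a function $\bar e(x,z)\ge0$ with $E\bar e(X,Z)\le\epsilon$ such that, for every $g$,
\begin{equation}\label{one}
\int I\{D_g(y,x)<c_1\delta^2\}\,f(y|x,z;\theta_0)\,dy\le\bar e(x,z).
\end{equation}
Apply (C2) with a small $\epsilon_1$ to obtain $\eta$. Call $x$ good if the set $\mathcal A_x$ of separating pairs has $G_x\otimes G_x$-mass at least $\eta$. By \eqref{model}, $\Delta(y,x,z)-\Delta(y,x,z')$ differs from $o(y)$ by a quantity free of $y$. Fubini's theorem therefore gives
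\begin{multline*}
\int_{|y|\le1/\epsilon_1}G_x\otimes G_x\{(z,z')\in\mathcal A_x:\ |\Delta(y,x,z)-\Delta(y,x,z')-g(z,z')|\le\eta\delta\}\,dy\\
\le\epsilon_1\,G_x\otimes G_x(\mathcal A_x).
\end{multline*}
Let $x$ be good. For all $|y|\le1/\epsilon_1$ outside a set of measure $2\epsilon_1$, the pairs in $\mathcal A_x$ that violate the inequality in braces have mass at least $\eta/2$. For such $y$, \eqref{minor} and the boundedness of $\delta$ give $D_g(y,x)\ge c_1\delta^2$. Hence \eqref{one} holds with
\[
\bar e(x,z)=I(x\text{ is not good})+P(|Y|>1/\epsilon_1\,|\,x,z)+2K\epsilon_1 .
\]
Its mean is at most $\epsilon_1+K\epsilon_1^2+2K\epsilon_1$, which proves the claim.

\medskip\noindent\emph{Continuous outcome: all indices.}
Fix $s$ and $\mu$. We do not condition on $S=s$ or $M=\mu$. Given $(\mathbf X,\mathbf Z,Y_{s^c})$, the $Y_i$, $i\in s$, are independent with densities $f(\cdot|X_i,Z_i;\theta_0)$. Reveal them in \emph{decreasing} order of $i$. By \eqref{back}, $g_i^{s,\mu}$ and the status of all larger indices are known before $Y_i$ is revealed. By \eqref{one}, the conditional probability that $i$ is weak is at most $\bar e(X_i,Z_i)$. If $W$ is the number of weak indices, it follows that
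\[
E(1+1/\epsilon)^W\le E\prod_{i\in s}\{1+\bar e(X_i,Z_i)/\epsilon\}\le2^{|s|},
\qquad P(W\ge|s|/2)\le(4\epsilon)^{|s|/2}.
\]
Now $P(|U|>e^n)\le Kne^{-n}$, and at most $e^{Cn}$ cubes meet $\{|u|\le e^n\}$, with $C$ not depending on $\epsilon$. Take $c_2=\rho/2$ and $\epsilon<1/4$. A union bound over these cubes and the sets with $|s|\ge\rho n$ gives
\[
P(\cE\cap\Omega_n)\le Kne^{-n}+2^ne^{Cn}(4\epsilon)^{\rho n/2}.
\]
A sufficiently small $\epsilon$ yields \eqref{bad}.

\medskip\noindent\emph{Binary outcome.}
The values of $\Delta(y,x,z)-\Delta(y,x,z')$ at $y=1$ and $y=0$ differ by $(\beta-\beta_0)^T(z-z')$. By \eqref{pairs} and \eqref{minor}, there is $c_1>0$ such that $D_g(0,x)+D_g(1,x)\ge2c_1\delta^2$ for every $g$. So at most one value of $Y_i$ makes $i$ weak.

Fix $\mathbf X,\mathbf Z,s,Y_{s^c}$ and $\mu$. By \eqref{back}, $Y_s$ can be reconstructed in decreasing order from the set of strong indices and the outcomes at those indices. The number of values of $Y_s$ with fewer than $c_2n$ strong indices is thus at most $\sum_{j\le c_2n}\binom nj2^j$. For small $c_2$ this is at most $e^{\rho n/2}$. On $\Omega_n$, each value has conditional probability at most $e^{-\rho n}$ given $(\mathbf X,\mathbf Z,S,Y_{S^c})$. Since $t$ is bounded, there are at most $(Cn^2)^{d_\gamma}$ possible cubes. Hence $P(\cE\cap\Omega_n)\le(Cn^2)^{d_\gamma}e^{-\rho n/2}$, which gives \eqref{bad}.\qed

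\subsection{Proofs of Proposition \ref{cover} and Theorem \ref{rate}}\label{A3}

If $\beta_0\notin C_\alpha$, then $\int_\cB\Lambda(b)w_n(b-\beta_0)\,db\ge1/\alpha$ by \eqref{round}. This integral has conditional mean at most one given $\cC$, so Markov's inequality proves Proposition \ref{cover}.

For Theorem \ref{rate}, put $\cH=\sqrt n(\cB-\beta_0)$ and $\ell(h)=\log\Lambda(\beta_0+h/\sqrt n)$. For large $n$, $\cH$ contains a unit cube $Q$ with a vertex at $0$. The function $L$ is continuous by Scheff\'e's lemma, so $\widehat\beta$ exists. We establish three bounds, each of which holds with high probability.

First, let $\kappa=n^{-1}\sum_{i=1}^nK(1+|Z_i|^2)$, which has bounded mean. For every $y_S$, the Hessian in $h$ of $\sum_{i\in S}\log f(y_i|X_i,Z_i;\beta_0+h/\sqrt n,\gamma_0)$ has norm at most $\kappa$. So the log numerator in \eqref{L}, minus $\kappa|h|^2/2$, is concave. By H\"older's inequality the log denominator, plus $\kappa|h|^2/2$, is convex. Therefore
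\begin{equation}\label{semi}
\ell(h)-\kappa|h|^2\ \text{ is concave on }\cH.
\end{equation}

Second, let $\ell_F(h)$ be the complete-data log likelihood ratio of $(\beta_0+h/\sqrt n,\gamma_0)$ to $\theta_0$. Then
\[
\ell(h)=\ell_F(h)-\log E\{e^{\ell_F(h)}|\cC\}.
\]
The conditional expectation has mean one. Taylor's theorem gives
\[
\ell_F(h)\ge-|h|\,\Big|n^{-1/2}\sum_{i=1}^ns_{\beta}(Y_i,X_i,Z_i;\theta_0)\Big|-\kappa|h|^2/2 .
\]
By Markov's inequality, $\ell$ is uniformly bounded below in probability at the $2^d$ vertices of $Q$. By \eqref{semi}, $\inf_Q\ell$ is at least the minimum over the vertices minus $\kappa d$.

Third, with $c$ from Theorem \ref{hell}, let $\Xi=\int_\cH\exp\{\ell(v)/2+c|v|^2/2\}\,dv$. That theorem gives $E\{\Xi I(\Omega_n)\}\le C$.

Thus for a constant $A_1$, with probability at least $1-\epsilon-P(\Omega_n^c)$,
\[
\kappa\le A_1,\qquad\inf_Q\ell\ge-A_1,\qquad\Xi\le A_1 .
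\]
We work on this event, and write $A_2,A_3,\ldots$ for further constants. Take any $h\in\cH$ and put $\lambda=1/(2+|h|^2)$. For $u\in Q$ and $v=(1-\lambda)h+\lambda u$, \eqref{semi} gives
\[
\ell(v)\ge(1-\lambda)\ell(h)+\lambda\ell(u)-\kappa\lambda|h-u|^2\ge(1-\lambda)\ell(h)-A_2 .
\]
These points $v$ fill a cube in $\cH$ of volume $\lambda^d$, and they satisfy $|v|^2\ge|h|^2/8-d$. Restricting the integral $\Xi$ to this cube, we obtain
\[
(1-\lambda)\ell(h)\le A_3+2d\log(2+|h|^2)-c|h|^2/8\le A_4-c|h|^2/16 .
\]
As $1/2\le1-\lambda\le1$, it follows that $\ell(h)\le2A_4-c|h|^2/16$ for all $h\in\cH$. With \eqref{round}, this proves the quadratic bound and the assertion about $\widehat\beta$.

Finally, suppose $\beta_0+h/\sqrt n\in C_\alpha$. Restricting the integral in \eqref{CR} to $\beta_0+Q/\sqrt n$ gives
\[
e^{-A_1}(1+\sqrt d+|h|)^{-d-1}\le C\alpha^{-1}e^{\ell(h)}\le C\alpha^{-1}e^{2A_4-c|h|^2/16}.
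\]
This bounds $|h|$ by a constant.\qed

\subsection{The conditions for Student errors}

Let $\zeta(z;\beta)=b_X^T\tx+b_Zz+\mathrm i\sigma\sqrt\nu$. Up to an additive constant,
\[
\log f=\nu\log\sigma-\tfrac12(\nu+1)\log|y-\zeta(z;\beta)|^2 .
\]
Its first and second derivatives in the location and the scale are bounded, and (C1) follows.

For (C2), write $\beta=\beta_0+\delta u$ with $u=(u_X,u_Z,u_\sigma)$ a unit vector. Put $F(y)=o(y)/\delta$, defined at $\delta=0$ as a derivative. This function is real-analytic in $y$ and jointly continuous in $(y,\beta_0,\delta,u,\tx,z,z')$. Let $z\ne z'$, so that $\zeta(z;\beta_0)\ne\zeta(z';\beta_0)$, and suppose that $F$ is constant in $y$. If $\delta>0$, comparing the zeros of the quadratic polynomials in the upper half-plane gives
\[
\{\zeta(z;\beta),\zeta(z';\beta_0)\}=\{\zeta(z';\beta),\zeta(z;\beta_0)\}.
\]
Hence $\zeta(\cdot;\beta)$ and $\zeta(\cdot;\beta_0)$ agree at both $z$ and $z'$. If $\delta=0$, $F$ is rational, and its residues at $\zeta(z;\beta_0)$ and $\zeta(z';\beta_0)$ must vanish. In both cases
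\[
\chi(u,\tx):=|u_X^T\tx|+|u_Z|+|u_\sigma|=0 .
\]

Fix $\epsilon>0$. By compactness of the unit sphere and the assumption on $\tX$, there is $a_1>0$ with $\sup_uP\{\chi(u,\tX)<a_1\}\le\epsilon$. Consider the compact set of arguments for which $\chi\ge a_1$ and $(z,z')$ lies in the set in \eqref{pairs}. There every level set of $F$ is null. Consequently the measure of $\{|y|\le1/\epsilon:|F(y)-v|\le\eta\}$ tends to zero with $\eta$, uniformly in $v$ and in these arguments. Otherwise a convergent subsequence would produce a level set of positive measure. Together with \eqref{pairs}, this proves (C2).

\subsection{Proof of Theorem \ref{lower}}

Part (a) follows from Theorem \ref{rate}, since $\varphi$ is Lipschitz. For (b), choose an interior point $\theta^*=(\beta,\gamma^*)$ and a coordinate $j$ such that $\beta\ne0$ and $\partial\varphi(\theta^*)/\partial\gamma_j\ne0$. Constants may now depend on $\theta^*$ and $\rho$.

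\medskip\noindent\emph{Step 1: a family of normal laws.}
Given $X=x$, consider densities for $(Y,Z)$ proportional to
\begin{equation}\label{joint}
\exp\{y\beta^Tz+\gamma^Tt(y,x)+z^T\Sigma^{-1}m-z^T\Sigma^{-1}z/2\}.
\end{equation}
When \eqref{joint} is integrable, $Y$ given $(X,Z)$ follows the outcome model at $(\beta,\gamma)$. Also $Z$ given $(Y,X)$ is $N(m+\Sigma\beta Y,\Sigma)$, which does not involve $\gamma$. The density of $Y$ given $X$ is proportional to
\[
\exp\{\gamma^Tt(y,x)+y\beta^Tm+y^2\beta^T\Sigma\beta/2\}.
\]
Let $(m^*(x),\Sigma^*)$ be the values for which, at $\gamma^*$, $Z$ is standard normal and independent of $X$. Let $p^*(y|x)$ be the resulting density of $Y$. Under this law put
\[
s_0^2=E\operatorname{Var}(t_j|X)>0,\qquad T(y,x)=\{t_j(y,x)-E(t_j|x)\}/s_0,\qquad\Psi_x(u)=\log E(e^{uT}|x).
\]
Then $\Psi_x(0)=\Psi_x'(0)=0$ and $E\Psi_X''(0)=1$. The function $\Psi_x$ depends on $x$ only through $\tx$, and its first four derivatives are uniformly bounded near zero.

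For small $u$ and $v$, take $\gamma=\gamma^*-(v/s_0)e_j$, where $e_j$ is the $j$th coordinate vector, and
\[
(m,\Sigma)=\begin{cases}\big(m^*+u\tx_j\beta/(s_0|\beta|^2),\ \Sigma^*\big)&\text{if }t_j=\tx_jy,\\[2pt]
\big(m^*,\ \Sigma^*+2u\beta\beta^T/(s_0|\beta|^4)\big)&\text{if }t_j=y^2.\end{cases}
\]
We allow $u$, but not $v$, to depend on $V$. The formulas above show that
\begin{equation}\label{split}
\begin{gathered}
Y\text{ given }X\text{ has density }p^*\exp\{(u-v)T-\Psi_X(u-v)\},\\
\text{the law of }Z\text{ given }(Y,X)\text{ depends on }(u,v)\text{ only through }u.
\end{gathered}
\end{equation}
As $\sup|u|+|v|\to0$, the normal law of $Z$ given $X=x$ tends to $N(0,I)$ uniformly in $x$. So these distributions eventually belong to $\Theta\times\cG$.

\medskip\noindent\emph{Step 2: the prior and the design.}
Put $H=n^{1/8}$ and $a=H/\sqrt n=n^{-3/8}$. Define $\pi_0$ by $\pi_0/(1-\pi_0)=e^{-H^2/2}$, and let $N=\lceil n^{1/6}/\pi_0\rceil$. Then $\log N=O(n^{1/4})$. Fix $\rho'\in(\rho,1)$ and put $c_+=\{(1-\rho')/\rho'\}^{1/2}$. Choose functions $\xi_1(V),\ldots,\xi_N(V)$ that are independent, each equal to $c_+$ with probability $\rho'$ and to $-1/c_+$ otherwise. They have mean zero and variance one. Subject $i$ is a \emph{carrier} of marker $k$ if $\xi_{ik}:=\xi_k(V_i)=c_+$.

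Let $\Pi$ be the law of a random set $J\subset\{1,\ldots,N\}$ that contains each marker independently with probability $\pi_0$. Then $|J|/n^{1/6}\to1$ in probability. We use only sets in $\cJ=\{J:|J|\le2n^{1/6}\}$. Put $\tau_J=a\sum_{k\in J}\xi_k$, so that $\sup|\tau_J|=O(n^{-5/24})$ on $\cJ$. Define two laws for the sample by
\[
P_{J,0}:\ (u,v)=(\tau_J,0),\qquad\qquad P_{J,1}:\ (u,v)=(\tau_J+ac_+,\,ac_+).
\]
By \eqref{split} they have the same Phase 1 law, which we denote by $P_J$. Their values of $\varphi$ do not depend on $J$, and differ by at least $2cn^{-3/8}$ for some $c>0$ and all large $n$.

Write $T_i=T(Y_i,X_i)$ and $\Psi_i=\Psi_{X_i}$. The design computes
\[
W_k=\sum_{i=1}^n\{a\xi_{ik}T_i-\Psi_i(a\xi_{ik})\}-H^2/2,\qquad k=1,\ldots,N,
\]
and lets $\widehat k$ be the first minimizer of $|W_k|$. It lists the carriers of $\widehat k$ before the other subjects, in order of index within each group, and selects the first $\lceil\rho n\rceil$ subjects on the list.

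For $k\notin J$ with $J\cup\{k\}\in\cJ$, write $J+k=J\cup\{k\}$ and $\tau_i=\tau_J(V_i)$. The log posterior odds of $J+k$ against $J$, given the Phase 1 data, are
\[
O_{J,k}=\log\frac{\Pi(J+k)\,dP_{J+k}}{\Pi(J)\,dP_J}=\sum_{i=1}^n\{a\xi_{ik}T_i-\Psi_i(\tau_i+a\xi_{ik})+\Psi_i(\tau_i)\}-H^2/2 .
\]

\medskip\noindent\emph{Step 3: the selected marker is ambiguous.}
We show that the following hold with $P_J$-probability tending to one, uniformly over $n^{1/6}/2\le|J|\le2n^{1/6}-1$:
\begin{enumerate}
\item[(i)] every marker has at least $\lceil\rho n\rceil$ carriers;
\item[(ii)] $|W_{\widehat k}|\le1$;
\item[(iii)] $\max_k|W_k-O_{J\setminus\{k\},k}|\le1$.
\end{enumerate}
By Hoeffding's inequality, (i) fails with probability at most $Ne^{-cn}\to0$.

For (ii), take $k\in J$. Since $E(T|X)=\Psi_X'(\tau_J)$ under $P_J$, and $\xi_k$ is independent of $(\tX,\tau_{J\setminus\{k\}})$, Taylor expansion gives
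\[
E(\xi_kT)=a\{1+O(n^{-5/24})\},\qquad E\Psi_X(a\xi_k)=a^2/2+O(a^3).
\]
Hence $EW_k=O(H^2n^{-5/24})=o(H)$. For distinct $k,l\in J$ we similarly have $E(\xi_k^2T^2)\to1$ and $E(\xi_k\xi_lT^2)\to0$. Thus $(W_k,W_l)/H$ is a normalized sum of independent, identically distributed vectors with bounded third moments. Its mean tends to zero and its covariance tends to the identity. The Berry--Esseen theorem for convex sets \cite{bentkus} bounds the error of its normal approximation by $O(n^{-1/2})=o(H^{-2})$. Therefore, uniformly,
\[
P_J(|W_k|\le1)=\frac{\sqrt{2/\pi}+o(1)}{H},\qquad P_J(|W_k|\le1,\ |W_l|\le1)=\frac{2/\pi+o(1)}{H^2}.
\]
The number of $k\in J$ with $|W_k|\le1$ has mean of order $|J|/H\to\infty$, and its variance is of smaller order than its squared mean. Chebyshev's inequality proves (ii).

For (iii), put $\tau_{ik}=\tau_{J\setminus\{k\}}(V_i)$ and $Q_k=\sum_i\tau_{ik}^2$. Then
\begin{align*}
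W_k-O_{J\setminus\{k\},k}&=\sum_i\{\Psi_i(\tau_{ik}+a\xi_{ik})-\Psi_i(\tau_{ik})-\Psi_i(a\xi_{ik})\}\\
&=a\sum_i\xi_{ik}\Psi_i'(\tau_{ik})+O\Big(a^2\sum_i|\tau_{ik}|\Big).
\end{align*}
We have $Q_k\le2\sum_i\tau_J(V_i)^2+Cna^2$ for all $k$, and $E\sum_i\tau_J(V_i)^2=na^2|J|\le2n^{5/12}$. So $\max_kQ_k\le n^{11/24}$ with probability tending to one. On that event the remainder is $O(a^2\sqrt{nQ_k})=O(n^{-1/48})$. The $\xi_{ik}$ are independent of $(\tX_i,\tau_{ik})_{i\le n}$, and $|\Psi_i'(\tau_{ik})|\le C|\tau_{ik}|$. Hoeffding's inequality gives
\[
P_J\Big\{\Big|a\sum_i\xi_{ik}\Psi_i'(\tau_{ik})\Big|>\tfrac12,\ Q_k\le n^{11/24}\Big\}\le2\exp(-cn^{7/24}).
\]
Since $\log N=O(n^{6/24})$, a union bound over $k$ proves (iii).

\medskip\noindent\emph{Step 4: the testing bound.}
For $k\notin J$ with $J+k\in\cJ$, let $E_{J,k}$ be the Phase 1 event on which (i) holds, $\widehat k=k$ and $|O_{J,k}|\le2$. On this event every selected subject carries marker $k$. For such a subject, $u=\tau_J+ac_+$ under both $P_{J+k,0}$ and $P_{J,1}$. By \eqref{split}, the conditional law of $Z_S$ given the Phase 1 data is the same under these two laws. So on $E_{J,k}$, the ratio of the observed-data measures $\Pi(J+k)P_{J+k,0}$ and $\Pi(J)P_{J,1}$ is $e^{O_{J,k}}\in[e^{-2},e^2]$. Their minimum is therefore at least $(1+e^2)^{-1}$ times their sum.

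Let $\phi\in\{0,1\}$ be any test based on the observed data. The events $\{\widehat k=k\}$ are disjoint. Summing over the pairs $(J,k)$ just described, we get
\begin{align*}
&\sum_{J\in\cJ}\Pi(J)\{P_{J,0}(\phi=1)+P_{J,1}(\phi=0)\}\\
&\qquad\ge\sum_{(J,k)}\big\{\Pi(J+k)P_{J+k,0}(\phi=1,E_{J,k})+\Pi(J)P_{J,1}(\phi=0,E_{J,k})\big\}\\
&\qquad\ge\frac1{1+e^2}\sum_{(J,k)}\big\{\Pi(J+k)P_{J+k}(E_{J,k})+\Pi(J)P_J(E_{J,k})\big\}.
\end{align*}
Suppose the true set $J'$ has size in the range of Step 3 and that (i)--(iii) hold. This outcome is counted in the last sum with $k=\widehat k$ and $J=J'\setminus\{\widehat k\}$, in the first term if $\widehat k\in J'$ and in the second otherwise. The last sum is therefore at least $1-o(1)$. Hence every test errs with probability at least $1/\{2(1+e^2)\}-o(1)$ under one of our laws, and $2(1+e^2)<17$. Apply this to the test that chooses whichever of the two values of $\varphi$ is closer to $\widehat\varphi$. When it errs, $|\widehat\varphi-\varphi(\theta)|\ge cn^{-3/8}$. This proves (b).\qed

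\begin{thebibliography}{99}
\bibitem{bentkus} Bentkus, V. On the dependence of the Berry--Esseen bound on dimension. \emph{J. Statist. Plann. Inference} 113 (2003), 385--402.
\bibitem{bc} Breslow, N. E., and Cain, K. C. Logistic regression for two-stage case-control data. \emph{Biometrika} 75 (1988), 11--20.
\bibitem{bmw} Breslow, N., McNeney, B., and Wellner, J. A. Large sample theory for semiparametric regression models with two-phase, outcome dependent sampling. \emph{Ann. Statist.} 31 (2003), 1110--1139.
\bibitem{cr} Chakrabarti, A., and Regev, O. An optimal lower bound on the communication complexity of gap-Hamming-distance. \emph{SIAM J. Comput.} 41 (2012), 1299--1317.
\bibitem{chl} Che, M., Han, P., and Lawless, J. F. Improving estimation efficiency for two-phase, outcome-dependent sampling studies. arXiv:2212.09817 (2022).
\bibitem{cm} Chiba, H., and Morikawa, K. Semiparametric efficient inference under non-informative complex survey designs. arXiv:2609.17288 (2026).
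\bibitem{derkach} Derkach, A., Lawless, J. F., and Sun, L. Score tests for association under response-dependent sampling designs for expensive covariates. \emph{Biometrika} 102 (2015), 988--994.
\bibitem{fst} Fithian, W., Sun, D., and Taylor, J. Optimal inference after model selection. arXiv:1410.2597 (2014).
\bibitem{hw} Han, Q., and Wellner, J. A. Complex sampling designs: uniform limit theorems and applications. \emph{Ann. Statist.} 49 (2021), 459--485.
\bibitem{ih} Ibragimov, I. A., and Has'minskii, R. Z. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{kl} Kivaranovic, D., and Leeb, H. On the length of post-model-selection confidence intervals conditional on polyhedral constraints. \emph{J. Amer. Statist. Assoc.} 116 (2021), 845--857.
\bibitem{kb} Kluger, D. M., and Bates, S. M-estimation under two-phase multiwave sampling with applications to prediction-powered inference. arXiv:2602.16933 (2026).
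\bibitem{lkw} Lawless, J. F., Kalbfleisch, J. D., and Wild, C. J. Semiparametric methods for response-selective and missing data problems in regression. \emph{J. R. Stat. Soc. B} 61 (1999), 413--438.
\bibitem{lin} Lin, D.-Y., Zeng, D., and Tang, Z.-Z. Quantitative trait analysis in sequencing studies under trait-dependent sampling. \emph{Proc. Natl. Acad. Sci. USA} 110 (2013), 12247--12252.
\bibitem{ry} Rao, A., and Yehudayoff, A. Anti-concentration and the exact gap-Hamming problem. arXiv:2201.01374 (2022).
\bibitem{robbins} Robbins, H. Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.} 41 (1970), 1397--1409.
\bibitem{rr} Robins, J. M., and Ritov, Y. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16 (1997), 285--319.
\bibitem{rrz} Robins, J. M., Rotnitzky, A., and Zhao, L. P. Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89 (1994), 846--866.
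\bibitem{sw} Saegusa, T., and Wellner, J. A. Weighted likelihood estimation under two-phase sampling. \emph{Ann. Statist.} 41 (2013), 269--295.
\bibitem{scott} Scott, A. J., and Wild, C. J. Fitting regression models with response-biased samples. \emph{Canad. J. Statist.} 39 (2011), 519--536.
\bibitem{tzl} Tao, R., Zeng, D., and Lin, D.-Y. Efficient semiparametric inference under two-phase sampling, with applications to genetic association studies. \emph{J. Amer. Statist. Assoc.} 112 (2017), 1468--1476.
\end{thebibliography}
\end{document}
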